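\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\ts}{\theta_*^{\mathrm{sim}}}
\newcommand{\Tr}{\mathbf{Tr}}

\begin{document}
\title{The Price of the Sim-to-Real Gap in Online Linear Quadratic Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A controller designed on a simulator can destabilize the real plant. We quantify the cost of this failure for the online linear quadratic regulator (LQR). The learner has an offline trajectory of length $S$ from a simulator at an unknown Frobenius distance $M$ from the plant, and has no stabilizing controller. With $n$ states and $d$ states and inputs in total, our algorithm has regret $\tilde{\mathcal O}\big(d^4e^{\mathcal O(M^2+\log(1/\delta))}+d\sqrt{nT}\big)$ with probability $1-\delta$, once $S$ is of order $nd$. Thus the squared gap replaces the dimension in the exponential start-up cost of adaptive control. A trajectory of length of order $d$ loses only a logarithmic factor in the exponent. We prove that both terms in the exponent are necessary. The behavior in expectation is very different. Even with a known simulator and a gap of constant size, there is a prior under which every algorithm has Bayes regret $e^{\Omega(n/\log n)}$, although the regret can be kept polynomial with high probability.
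\end{abstract}

\section{Introduction}
Online LQR is well understood when a stabilizing controller is given. Certainty equivalence then attains the optimal regret $\tilde\Theta(\sqrt{m^2nT})$ for $n$ states and $m$ inputs \cite{mania,sf}. Without such a controller, the general guarantees are exponential in the dimension \cite{ays,lale,kargin,ch}, and Chen and Hazan \cite{ch} showed that this is unavoidable. A simulator is the natural way to escape this cost, but a gain that stabilizes the simulator need not stabilize the plant.

Bajaj, Jaiswal and Gupta \cite{bjg} proposed a model for this situation. The learner receives a trajectory from an unknown system whose matrices are within Frobenius distance $M$ (their $M_\delta$) of the true ones. They bound the Bayes regret of a Thompson sampling algorithm that accepts a sample only if its gain stabilizes the true plant. That test involves the unknown matrices, so the loss of stability that motivates the model is excluded by assumption. We ask what the offline data are worth without the test.

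Other work on transfer for linear systems assumes a stabilizing controller \cite{lrm}, or studies estimation error and sample counts \cite{xin,guo}. Perturbation bounds \cite{mania,sf} cover gaps smaller than the robustness margin of the simulator. For larger gaps, the closest results we know are \cite{hwq,znq}. They use no offline data and stabilize a system with $k$ unstable modes with peak state $2^{\mathcal O(k\log n)}$, under conditions on the spectrum and on the actuation of those modes. The exponential lower bounds of \cite{tsiamis} rely on poor controllability, whereas every system below has a Riccati solution of bounded norm.

\textbf{Contributions:} Our algorithm does not know $M$ and needs no controllability or eigenvalue gap condition. Its start-up cost is polynomial in $d=n+m$ times
\[
\exp\Big(C\bar r\log\Big(2+\frac{nd}{S\bar r}\Big)\Big),\qquad \bar r=1+M^2+\log(1/\delta),
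\]
whenever $S\gtrsim d+\log(1/\delta)$ (Theorem \ref{thm:upper}). For $S\gtrsim nd$ the exponent is $\mathcal O(M^2+\log(1/\delta))$, and this is optimal in both terms (Corollary \ref{cor:quantile}). In particular, when $m=n$, polynomial regret with high probability is possible exactly when $M^2=\mathcal O(\log n)$.

The lower bound in $\delta$ also shows that the Bayes regret is $e^{\Omega(n/\log n)}$ for a gap of constant size (Theorem \ref{thm:tail}). Under the criterion of \cite{bjg}, unlimited offline data therefore reduce the exponent by at most a factor of order $\log n$ (Corollary \ref{cor:bayes}).

We borrow geometrically growing test impulses, and the Gaussian instance behind Theorem \ref{thm:gap}, from \cite{ch}. Our random input directions follow the idea of the randomized range finder \cite{hmt}. The main new ingredients are a norm, built from the simulator, in which $\mathcal O(\bar r)$ random inputs stabilize the plant with dimension-free constants, and the construction and determinant bound behind Theorem \ref{thm:tail}.

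Section \ref{sec:prob} states the problem and Section \ref{sec:data} treats the offline data. Sections \ref{sec:alg} and \ref{sec:analysis} give the algorithm and its analysis. Section \ref{sec:lower} contains the lower bounds and Section \ref{sec:conc} concludes.

\textbf{Notation:} $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_F$ is the Frobenius norm. The shift matrix $Z$ satisfies $Ze_i=e_{i-1}$ and $Ze_1=0$. For $\nu>0$, let $\phi_\nu(X)=X^\top(XX^\top+\nu^2I)^{-1}$. The positive constants $c,C$ depend only on the parameter $\kappa$ defined below and may change between occurrences.

\section{Problem Formulation}\label{sec:prob}
\subsection{Classical LQR Design}
Let $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $z_t=(x_t,u_t)\in\mathbb R^d$ and $\theta_*^\top=[A_*\ B_*]$. The plant and the cost are
\begin{equation}\label{eq:plant}
x_{t+1}=\theta_*^\top z_t+w_t,\qquad x_1=0,\qquad c_t=\|x_t\|^2+\|u_t\|^2,
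\end{equation}
with independent $w_t\sim\mathcal N(0,I)$. For a stabilizable $\theta^\top=[A\ B]$, let $P(\theta)$ be the Riccati solution, $K(\theta)$ the optimal gain and $J(\theta)=\Tr P(\theta)$ the optimal average cost. For a fixed $\kappa\ge2$, define
\[
\mathcal Q=\{\theta\text{ stabilizable}:\ \|\theta\|\le\kappa,\ \|P(\theta)\|\le\kappa\},\qquad
\beta=\Big(1-\frac1{4\kappa}\Big)^{1/3},\qquad \varepsilon_1=\frac1{8\kappa^{3/2}}.
\]

\begin{lemma}\label{lem:lqr}
There is $\varepsilon_0>0$, depending only on $\kappa$, such that the following hold for every $\theta\in\mathcal Q$.

(a) $\|K(\theta)\|\le\sqrt\kappa$. If $\|X-A-BK(\theta)\|\le2\varepsilon_1$, then $\|X^j\|\le\sqrt\kappa\,\beta^{3j}$ for all $j\ge0$.

(b) If $\|\theta'-\theta\|\le\varepsilon_0$, then $\theta'$ is stabilizable and $\|K(\theta')-K(\theta)\|\le C\|\theta'-\theta\|$.
\end{lemma}
\begin{proof}
The identity $P=I+K^\top K+(A+BK)^\top P(A+BK)$ bounds $K$. It also shows that $A+BK$ contracts the norm $\|P^{1/2}x\|$ by the factor $1-1/(2\kappa)$. The perturbation adds at most $2\varepsilon_1\sqrt\kappa=1/(4\kappa)$ to this factor, which gives (a). Part (b) is the perturbation bound of \cite[Section 3]{sf}.
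\end{proof}
We decrease $\varepsilon_0$ so that the finitely many quantities of the form $C\varepsilon_0$ below are at most $\varepsilon_1$.

\subsection{Model and Problem Statement}
The simulator obeys \eqref{eq:plant} with an unknown parameter $\ts$ and independent noise. The offline data consist of $S$ consecutive transitions $(z_s^{\rm sim},x_{s+1}^{\rm sim})$, generated by any causal input rule.

\begin{assumption}\label{as:model}
$\theta_*,\ts\in\mathcal Q$ and $\|\theta_*-\ts\|_F\le M$. The learner knows $\kappa$ but not $M$.
\end{assumption}

The regret is the random variable $\mathcal R(T)=\sum_{t=1}^T(c_t-J(\theta_*))$. The Bayes regret is its expectation when $\theta_*$ is drawn from a prior.

\begin{problem}
Determine how the smallest achievable regret depends on $M$, $S$ and the dimension, both with high probability and in expectation, when no stabilizing controller for $\theta_*$ is available.
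\end{problem}

\section{Offline Data-Generation}\label{sec:data}
Fix $\delta\in(0,1/9)$ and let $U_S=\sum_{s\le S}z_s^{\rm sim}(z_s^{\rm sim})^\top$. We require persistent excitation, as in \cite{bjg}, and bounded average energy.

\begin{assumption}\label{as:data}
With probability at least $1-\delta$, $\lambda_{\min}(U_S)\ge S/\kappa$ and $\Tr\,U_S\le\kappa dS$.
\end{assumption}

\begin{lemma}\label{lem:offline}
With probability at least $1-2\delta$, the least squares estimate $\theta_0$ of $\ts$ satisfies $\|\theta_0-\ts\|\le\varepsilon$, where $\varepsilon^2=C(d+\log(1/\delta))/S$.
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:self} of the Appendix with $\lambda=S/\kappa$. On the event of Assumption \ref{as:data}, $\lambda I+U_S\preceq2U_S$ and $\det(I+U_S/\lambda)\le(1+\kappa^2)^d$.
\end{proof}

In the next two sections $S\ge C(d+\log(1/\delta))$, so that $\varepsilon\le\varepsilon_0$. A known simulator corresponds to $S=\infty$ and $\theta_0=\ts$.

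\section{Sketched Probing with Offline Data for LQR (SPOD-LQR) Algorithm}\label{sec:alg}
Only $\mathcal O(M^2)$ singular values of the gap can exceed the robustness margin, so a comparable number of random input directions should suffice to repair the simulator's controller. However, a random direction has overlap about $m^{-1/2}$ with a useful one. It must be applied with large amplitude, and this produces a large response in the stable part of the plant. We use the simulator to construct a norm that discounts this response.

Write $\theta_0^\top=[A_0\ B_0]$, and set $K_0=K(\theta_0)$, $\bar A_0=A_0+B_0K_0$ and $\bar A=A_*+B_*K_0$. Draw independent $g_1,g_2,\ldots\sim\mathcal N(0,I_m)$ and define
\begin{equation}\label{eq:W}
\Omega_r=\frac1{\sqrt r}[g_1\ \cdots\ g_r],\qquad
W_r=\sum_{j\ge0}\beta^{-4j}\bar A_0^j\big(I+B_0\Omega_r\Omega_r^\top B_0^\top\big)(\bar A_0^j)^\top .
\end{equation}
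These are well defined on the event of Lemma \ref{lem:offline}. If they are not, the algorithm acts arbitrarily.

The warm-up consists of stages $r=1,2,4,\ldots$. Stage $r$ applies $u_t=K_0x_t+\Omega_rv_t+\eta_t$, with $v_t\in\mathbb R^r$ and independent $\eta_t\sim\mathcal N(0,I_m)$. The rescaled state $\tilde x_t=W_r^{-1/2}x_t$ then obeys
\begin{equation}\label{eq:sketched}
\tilde x_{t+1}=\tilde A\tilde x_t+\tilde Bv_t+\tilde w_t,\qquad
\tilde A=W_r^{-1/2}\bar AW_r^{1/2},\qquad \tilde B=W_r^{-1/2}B_*\Omega_r,
\end{equation}
with $\|\tilde w_t\|\le\|w_t+B_*\eta_t\|$. The parameters of the stage are
\[
h=h_r=\Big\lceil a_0\log\Big(2+\frac{nd}{Sr}\Big)\Big\rceil,\quad q=a_1h,\quad p=q+h+1,\quad
\mu=\beta^h,\quad \nu=e^{-a_2h},\quad G=e^{a_3h}.
\]
The positive integers $a_0,\ldots,a_3$ depend only on $\kappa$ and are fixed in Lemmas \ref{lem:sketch} and \ref{lem:stage}. Let $\iota=\log(2dT/\delta)$ and $\bar w=(1+\kappa)(\sqrt d+\sqrt{2\iota})$. Within a stage we count time from zero and put $R=\max\{\|\tilde x_0\|,\bar w\}$.

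\emph{Probing steps} ($t<rp$). Apply $v_{(i-1)p}=RG^ie_i$ for $i=1,\ldots,r$, and $v_t=0$ at all other times. For $0\le j<p$, let $\hat H_j$ have $i$-th column $\tilde x_{(i-1)p+j+1}/(RG^i)$. This estimates $H_j=\tilde A^j\tilde B$. Form $\hat{\mathcal C}_s=[\hat H_s\ \cdots\ \hat H_{s+q-1}]$ and $\hat{\mathcal B}_s=[\hat H_{s-1}\ \cdots\ \hat H_0]$, and set
\begin{equation}\label{eq:gain}
\hat K_s=-[I_r\ \ 0]\,\phi_\mu(\hat{\mathcal B}_s)\,\hat{\mathcal C}_s\,\phi_\nu(\hat{\mathcal C}_0),\qquad s=1,\ldots,h.
\end{equation}
Any gain of norm greater than $G$ is replaced by zero. The gains are known by time $rp-1$.

\emph{Holding steps} ($t\ge rp$). Apply $v_t=\hat K_s\tilde x_t$, with $s$ running cyclically through $h,h-1,\ldots,1$.

If $\|\tilde x_t\|>RG^{r+2}$ at a step of either kind, that step is completed and the stage ends.

On the global clock, the algorithm maintains
\[
V_t=I+\sum_{s\le t}z_sz_s^\top,\qquad \hat\theta_t=V_t^{-1}\sum_{s\le t}z_sx_{s+1}^\top,\qquad
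\alpha_t=\frac{\kappa+\sqrt{8\log(5^n\det(V_t)^{1/2}/\delta)}}{\sqrt{\lambda_{\min}(V_t)}}.
\]
Algorithm \ref{alg} summarizes the procedure. It needs only Riccati and Lyapunov solvers and standard matrix operations.

\begin{algorithm}[h]
\caption{SPOD-LQR}\label{alg}
Input: $T$, $\delta$, $\kappa$ and the offline data. Compute $\theta_0$ and $K_0$.\\
\emph{Warm-up:} Start stage $r=1$. Whenever a stage ends, double $r$ and start the next. Stop after the first step $\tau$ with $\alpha_\tau\le\varepsilon_0$.\\
\emph{Exploration:} Apply $u_t=K(\hat\theta_\tau)x_t+\eta_t$ through time $\tau'=\tau+\lceil\sqrt{nT}\rceil+1$.\\
\emph{Commitment:} Apply $u_t=K(\hat\theta_s)x_t$, where $s$ minimizes $\alpha_s$ over $s\le\tau'$.
\end{algorithm}

\section{Regret Analysis}\label{sec:analysis}
Define
\[
\bar r=1+M^2+\log(1/\delta),\qquad f=\bar r\log\Big(2+\frac{nd}{S\bar r}\Big),\qquad L=\kappa(2+\sqrt\kappa).
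\]
On the event of Lemma \ref{lem:offline}, $\|\bar A\|\le L$. Call a pair $(\tilde A,\tilde B)$ \emph{$\Gamma$-regular} if it has the following two properties.
\begin{itemize}
\item[(R1)] $\|\tilde A^j\|\le\Gamma L^j$ and $\|\tilde A^j\tilde B\|\le\Gamma L^j$ for all $j\ge0$.
\item[(R2)] From every $\tilde x_0$ there is a noiseless trajectory with $\sum_{j\ge0}\beta^{-j}(\|\tilde x_j\|+\|v_j\|)\le\Gamma\|\tilde x_0\|$.
\end{itemize}
Let $D=\bar A-\bar A_0$ and $\gamma_r=1+\|DW_r^{1/2}\|+\|(B_*-B_0)\Omega_r\|$. The next three lemmas are proved in the Appendix. The first is where the dimension leaves the exponent.

\begin{lemma}\label{lem:sketch}
Fix offline data in the event of Lemma \ref{lem:offline}, and let $r\ge C\bar r$. With probability at least $1-\delta$,
\[
\gamma_r^2\le C\Big(1+\frac{nd}{Sr}\Big),\qquad \|\Omega_r\|\le3\sqrt m,
\]
and the pair in \eqref{eq:sketched} is $C\gamma_r^4$-regular. In particular, it is $\beta^{-h_r/2}$-regular if $a_0$ is large enough.
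\end{lemma}

\begin{lemma}\label{lem:stage}
There are $a_1,a_2,a_3$, depending only on $\kappa$, such that the following holds for all $r,h\ge1$. If $(\tilde A,\tilde B)$ is $\beta^{-h/2}$-regular and $\|\tilde w_t\|\le R$ for all $t$, then $\|\tilde x_t\|\le RG^{r+2}$ for all $t$. Hence the stage never ends.
\end{lemma}

Let $r_*\le C\bar r$ be the smallest power of two allowed in Lemma \ref{lem:sketch}. Let $\mathcal E$ be the event on which the conclusions of Lemma \ref{lem:offline}, and of Lemma \ref{lem:sketch} for $r=r_*$, hold and, for all $t\le T$,
\[
\|w_t\|\le\sqrt n+\sqrt{2\iota},\qquad\|\eta_t\|\le\sqrt m+\sqrt{2\iota},\qquad\|\hat\theta_t-\theta_*\|\le\alpha_t .
\]
Gaussian concentration and Lemma \ref{lem:self} give $\mathbb P(\mathcal E)\ge1-5\delta$.

\begin{lemma}\label{lem:state}
On $\mathcal E$, there are at most $Cf$ probing steps, and the total gain $K_0+\Omega_r\hat K_sW_r^{-1/2}$ in each holding step has norm at most $\sqrt d\,e^{Cf}$. For all $t\le T$, $\|z_t\|\le\bar z:=d\sqrt\iota\,e^{Cf}$. Moreover,
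\[
\|x_t\|\le C\bar z\beta^{t-\tau}+C\sqrt{d\iota}\quad(\tau<t\le\tau'),\qquad
\|x_t\|\le C\bar z\beta^{t-\tau'}+C\sqrt{n\iota}\quad(t>\tau').
\]
\end{lemma}

\begin{theorem}\label{thm:upper}
Suppose that Assumptions \ref{as:model} and \ref{as:data} hold and $S\ge C(d+\log(1/\delta))$. With probability at least $1-9\delta$, Algorithm \ref{alg} satisfies
\[
\mathcal R(T)\le d^4\iota^3\exp\Big(C\bar r\log\Big(2+\frac{nd}{S\bar r}\Big)\Big)+Cd\iota^2\sqrt{nT}.
\]
\end{theorem}
\begin{proof}
Work on $\mathcal E$. Since $\mathcal R(T)\le T\bar z^2$, the claim is immediate if $T\le Cd^2\iota^2$. It is also immediate if $f>\iota$, because then $T\le e^f$. In the remaining case $\log\bar z\le C\iota$, and hence
\begin{equation}\label{eq:alpha}
\alpha_t^2\le Cd\iota/\lambda_{\min}(V_t).
\end{equation}

Whether step $t$ is a holding step, and the gain it uses, are determined before $x_t$ is observed. Apply Lemma \ref{lem:pe} to the first $N=\lceil d^2\iota e^{C'f}\rceil$ holding steps, with $C'$ large. Outside an event of probability $\delta$, \eqref{eq:alpha} shows that $\alpha_t\le\varepsilon_0$ once $N$ such steps have occurred. So the warm-up lasts at most $d^2\iota e^{Cf}$ steps.

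Next apply Lemma \ref{lem:pe} to the exploration steps other than the first. Their gain has norm at most $C$, and their number is at least $\sqrt{nT}\ge Cd\iota$. Outside another event of probability $\delta$, if exploration is completed then $\lambda_{\min}(V_{\tau'})\ge c\sqrt{nT}$. By \eqref{eq:alpha} and Lemma \ref{lem:lqr}(b), the committed gain $K$ satisfies $\|K-K(\theta_*)\|^2\le Cd\iota/\sqrt{nT}$.

Put $\Lambda=d^4\iota^3e^{Cf}$. Summing the bounds of Lemma \ref{lem:state} over the three phases gives
\begin{equation}\label{eq:sums}
\sum_{t\le T}\|z_t\|^2\le\Lambda+Cd\iota T,\qquad
\sum_{t\le T}\|u_t-K(\theta_*)x_t\|^2\le\Lambda+Cd\iota\sqrt{nT}+\frac{Cd\iota}{\sqrt{nT}}\,n\iota T.
\end{equation}
Let $P=P(\theta_*)$ and $\tilde u_t=u_t-K(\theta_*)x_t$. Completing the square in the Riccati equation yields
\[
c_t-J(\theta_*)=\tilde u_t^\top(I+B_*^\top PB_*)\tilde u_t+x_t^\top Px_t-x_{t+1}^\top Px_{t+1}
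+2w_t^\top P\theta_*^\top z_t+(w_t^\top Pw_t-\Tr P).
\]
The state terms telescope to a nonpositive quantity. The Gaussian exponential martingale with parameter $T^{-1/2}$ gives, with probability at least $1-\delta$,
\[
\sum_{t\le T}w_t^\top P\theta_*^\top z_t\le CT^{-1/2}\sum_{t\le T}\|z_t\|^2+\iota\sqrt T.
\]
By the chi-square tail bound \cite[Lemma 1]{lm}, the last terms sum to at most $2\kappa(\sqrt{nT\iota}+\iota)$ with probability at least $1-\delta$. Substituting \eqref{eq:sums} finishes the proof.
\end{proof}

\begin{remark}
For $S\ge nd/\bar r$ the exponent is $\mathcal O(1+M^2+\log(1/\delta))$. For fixed $M$ and $\delta$, the regret is already polynomial in the dimension when $S$ is of order $d$. The offline data are used only for stabilization. When $m\asymp n$, the $\sqrt T$ term matches the rate of \cite{sf} up to logarithms.
\end{remark}

\section{Lower Bounds}\label{sec:lower}
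In this section $m=n\ge C$, and $\kappa$ exceeds a numerical constant. We bound the early peak $c_{\max}=\max_{t\le n}c_t$, and use that $\mathcal R(T)\ge c_{\max}-\kappa nT$ for $T\ge n$. Algorithms may be randomized. The first result adapts the construction of \cite{ch} and is proved in the Appendix.

\begin{theorem}\label{thm:gap}
(a) Let $M\ge C$. For every algorithm, even one that knows $\ts$, some instance satisfying Assumption \ref{as:model} has $c_{\max}\ge e^{c\min\{M^2,n\}}$ with probability at least $1/2$.

(b) Let $S\le n/4$. For every offline input rule and every algorithm, some instance with $\theta_*=\ts\in\mathcal Q$ has $c_{\max}\ge e^{cn}$ with probability at least $1/2$.
\end{theorem}

The factor $\delta^{-C}$ in Theorem \ref{thm:upper} comes from the random sketch. The next theorem shows that no algorithm avoids it, and that the power exceeds one.

\begin{theorem}\label{thm:tail}
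Let $M\ge C$. There are a simulator $\ts\in\mathcal Q$ and a prior supported on $\{\theta\in\mathcal Q:\|\theta-\ts\|_F\le M\}$ such that every algorithm, even one that knows both, satisfies
\[
\mathbb P\big(c_{\max}\ge c\,\delta^{-3/2}\big)\ge\delta\qquad\text{whenever}\quad
\exp\Big(-\frac{cn}{\log(2+n/M^2)}\Big)\le\delta\le c.
\]
\end{theorem}

The plant will have a single unstable eigenvalue $\lambda$. We show that, with probability at least of order $(C\lambda)^{-N}$, its first $N$ steps look like those of a plant in which this mode is uncontrollable. The cost is then of order $\lambda^{2N}$. A similar competition between an error exponent and a growth rate governs control over noisy channels \cite{sahai}.

\begin{proof}
\emph{Step 1: The instance.} Let $\ell=\lceil\log_2(2+n/M^2)\rceil\ge2$ and $k=\lfloor(n-1)/(2\ell+2)\rfloor$. The state consists of a scalar $y$ and blocks $s^0,\ldots,s^\ell\in\mathbb R^{2k}$, and the input is $u\in\mathbb R^k$. Any remaining states and inputs have zero rows and columns in the system matrices. For a numerical constant $\lambda\ge2$ chosen in Step 4, the dynamics, with the additive noise omitted, are
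\begin{align*}
s^0_{t+1}&=(u_t,\ Fs_t^{\ell-1}),\qquad s^j_{t+1}=\tfrac12s_t^{j-1}\quad(1\le j\le\ell),\\
y_{t+1}&=\lambda y_t+\langle b_0,s_t^0\rangle+\sum_{j=1}^\ell\Big\langle b_j,\ s_t^j-\frac1{2\lambda}s_t^{j-1}\Big\rangle .
\end{align*}
Here $b_0=(b,0)$ with $b\sim\mathcal N(0,I_k/k)$, and $b_j\sim\mathcal N(0,4^{-j}I_{2k}/k)$ for $j\ge1$. The matrix $F\in\mathbb R^{k\times2k}$ has $\mathcal N(0,4^{-\ell}/k)$ entries. All of these are independent. The simulator has $F=0$ and a zero row for $y$. Its state matrix has norm $1/2$, so it lies in $\mathcal Q$.

Direct substitution shows that $\chi_t=y_t+\lambda^{-1}\sum_{j=0}^\ell\langle b_j,s_t^j\rangle$ satisfies
\begin{equation}\label{eq:chi}
\chi_{t+1}=\lambda\chi_t+\lambda^{-1}\langle b,u_t\rangle+\omega_t .
\end{equation}
Given the parameters, the $\omega_t$ are independent centered Gaussians of variance at least one.

Let $\Theta$ be the event that $\|b\|\ge1/2$, $\sum_j\|b_j\|^2\le4$ and $\|F\|\le3\cdot2^{-\ell}$. By Gaussian concentration and Lemma \ref{lem:gauss}(b), its probability is at least $1-3e^{-ck}$. On $\Theta$, the squared gap is at most
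\[
9k4^{-\ell}+(\lambda+3)^2\le\tfrac38M^2+(\lambda+3)^2\le M^2 .
\]
Without noise, the input $u=-\lambda^2\chi b/\|b\|^2$ sets $\chi$ to zero in one step. After that the $s$-blocks contract, because their transition matrix has squared norm at most $\frac14+\frac9{16}$. Hence $\|P(\theta_*)\|$ is at most a numerical multiple of $\lambda^4$, and $\theta_*\in\mathcal Q$. The prior in the theorem is the Gaussian law conditioned on $\Theta$.

\emph{Step 2: A likelihood ratio.} Let $\mathbb P_1$ be the law of the experiment under the unconditioned Gaussian prior, and let $\mathbb P_0$ be the same law with $b$ replaced by zero. Fix $1\le N\le k/16$. The \emph{record} consists of $F$, the offline data, the algorithm's random seed and $x_1,\ldots,x_{N+1}$. Put $X_j=k^{-1/2}[s_1^j\ \cdots\ s_N^j]$ and $Y_j=X_j-X_{j-1}/(2\lambda)$, and let $X'$ be the first $k$ rows of $X_0$. Define
\[
\Sigma_0=I+\sum_{j=1}^\ell4^{-j}Y_j^\top Y_j,\qquad\Sigma_1=\Sigma_0+X'^\top X'.
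\]
The density of the record depends on $b_0,\ldots,b_\ell$ only through the Gaussian factors for $y_2,\ldots,y_{N+1}$. For each fixed record, integrating these factors against the prior of $\mathbb P_i$ gives the $\mathcal N(0,\Sigma_i)$ density evaluated at $(y_{t+1}-\lambda y_t)_{t\le N}$. This identity is pointwise, so it holds for adaptive inputs. Since $\Sigma_1\succeq\Sigma_0$, the laws of the record satisfy
\begin{equation}\label{eq:lr}
\frac{d\mathbb P_1}{d\mathbb P_0}\ge\Big(\frac{\det\Sigma_0}{\det\Sigma_1}\Big)^{1/2}.
\end{equation}

\emph{Step 3: The determinants.} For $j\ge1$ we have $X_j=\frac12X_{j-1}Z+E_j$, and the last $k$ rows of $X_0$ equal $FX_{\ell-1}Z+E_0$. Each $\sqrt kE_j$ has a zero first column and otherwise independent standard Gaussian entries. Let $\mathcal G$ be the event that $\|E_j\|\le2$ for all $j$ and
\[
\|Fv\|\ge2^{-\ell-1}\|v\|\quad\text{for every $v$ in the range of }X_{\ell-1}.
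\]
This event is determined by the record. Given all randomness other than $F$, each $s_t^{\ell-1}$ is a function of the earlier products $Fs_i^{\ell-1}$. The images under $F$ of the Gram--Schmidt vectors of this sequence are therefore independent $\mathcal N(0,4^{-\ell}I_k/k)$ vectors. Lemma \ref{lem:gauss}(b) gives $\mathbb P_0(\mathcal G)\ge1-(\ell+2)e^{-ck}$.

Let $\Sigma=I+\sum_{j=0}^{\ell-1}4^{-j}X_j^\top X_j$. In this step, constants are numerical and independent of $\lambda$. On $\mathcal G$,
\[
2^{-\ell}\|X_\ell v\|\le\|FX_{\ell-1}Zv\|+2\|v\|\le\|X_0v\|+4\|v\|.
\]
All other matrices entering $\Sigma_1$ already appear in $\Sigma$ with comparable weights, so $\Sigma_1\preceq C\Sigma$.

Next put $\mathcal T=I-\lambda Z$. Then $X_{j-1}\mathcal T=2\lambda(E_j-Y_j)$ for $1\le j\le\ell$, and so on $\mathcal G$
\[
v^\top\mathcal T^\top\Sigma\mathcal Tv\le(1+\lambda)^2\|v\|^2+32\lambda^2\sum_{j=1}^\ell4^{-j}\big(4\|v\|^2+\|Y_jv\|^2\big)\le C\lambda^2v^\top\Sigma_0v.
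\]
Since $\det\mathcal T=1$, there is a numerical $C_1\ge1$, independent of $\lambda$, such that
\begin{equation}\label{eq:det}
\det\Sigma_1\le(C_1\lambda)^{2N}\det\Sigma_0\quad\text{on }\mathcal G.
\end{equation}

\emph{Step 4: Conclusion.} Under $\mathbb P_0$ the input does not enter \eqref{eq:chi}. Thus $|\chi_{N+1}|\ge\lambda^{N-1}/2$ with probability at least $0.6$. Also $\chi_t^2\le2\|x_t\|^2$ when $\sum_j\|b_j\|^2\le4$. For large $n$, the event $\mathcal A=\{\|x_{N+1}\|^2\ge\lambda^{2N-2}/8\}$ therefore has $\mathbb P_0(\mathcal A\cap\mathcal G)\ge1/2$. By \eqref{eq:lr} and \eqref{eq:det},
\[
\mathbb P_1(\mathcal A\mid\Theta)\ge\tfrac12(C_1\lambda)^{-N}-3e^{-ck}.
\]
Take $\lambda=(4C_1)^3$. For $N\le c'k$ with $c'$ small, the right side is at least $\frac14(C_1\lambda)^{-N}\ge\lambda^{-4N/3}$. Finally choose $N=\lfloor\frac34\log_\lambda(1/\delta)\rfloor$. In the stated range of $\delta$ we have $1\le N\le c'k$, $\lambda^{-4N/3}\ge\delta$ and $\lambda^{2N-2}/8\ge\delta^{-3/2}/(8\lambda^4)$.
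\end{proof}

\begin{corollary}\label{cor:quantile}
Suppose the simulator is known. Let $\mathcal V$ be the infimum of the regret levels that some algorithm guarantees with probability $1-\delta$ on every instance satisfying Assumption \ref{as:model}. If $C\le M^2\le n$, $e^{-cn/\log n}\le\delta\le c$, $T\ge n$ and $M^2+\log(1/\delta)\ge C\log T$, then
\[
\log\mathcal V=\Theta\big(M^2+\log(1/\delta)\big).
\]
The upper bound is attained without knowledge of $M$.
\end{corollary}
\begin{proof}
Use Theorem \ref{thm:upper} with $\delta/9$, Theorem \ref{thm:gap}(a), and Theorem \ref{thm:tail} with $2\delta$. The last hypothesis absorbs all terms polynomial in $n$ and $T$.
\end{proof}

\begin{corollary}\label{cor:bayes}
Let $M\ge C$ and $n\le T\le e^{\sqrt n}$. For any amount of offline data, the minimax expected regret, and the optimal Bayes regret under the worst prior, lie between
\[
\exp\Big(\frac{cn}{\log(2+n/M^2)}\Big)\qquad\text{and}\qquad e^{Cn}.
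\]
The upper bound uses no offline data.
\end{corollary}
\begin{proof}
The smallest $\delta$ in Theorem \ref{thm:tail} gives $\mathbb E[c_{\max}]\ge c\delta^{-1/2}$, and the lower bound follows.

For the upper bound, repeatedly run the stage of Section \ref{sec:alg} with $K_0=0$, $\Omega=I$, $W=I$, $r=m$, $\eta_t=0$ and $\bar w=1$. By Lemma \ref{lem:lqr}(a) the pair $(A_*,B_*)$ is $C$-regular, so Lemma \ref{lem:stage} applies with a constant $h$. Let $\omega=\max\{1,\max_{t\le T}\|w_t\|\}$. A stage with $R\ge\omega$ never ends and keeps the state below $e^{Cn}R$. A stage with $R<\omega$ keeps the state, and the next radius, below $e^{Cn}\omega$, because of the exit rule and the bound $G$ on the gains. Hence $\|z_t\|\le e^{Cn}\omega$ for all $t$. It remains to use $\mathbb E[\omega^2]\le C(n+\log T)$.
\end{proof}

\begin{remark}
The stabilization test in \cite{bjg} therefore cannot be removed, by any algorithm, while keeping a Bayes regret bound that is polynomial in the dimension for gaps of constant size.
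\end{remark}

\section{Conclusion}\label{sec:conc}
A simulator at Frobenius distance $M$ lowers the start-up cost of online LQR to $e^{\Theta(M^2+\log(1/\delta))}$ at confidence $1-\delta$, up to polynomial factors. The expected cost remains nearly exponential in the dimension. Two logarithmic gaps in the exponent are left open. One is the factor $\log(2+nd/(S\bar r))$ in Theorem \ref{thm:upper} for $d\lesssim S\ll nd/\bar r$. The other is the factor $\log(2+n/M^2)$ in Corollary \ref{cor:bayes}. We have not optimized the polynomial factors or the dependence on $\kappa$.

\appendix

\subsection{Proof of Lemma \ref{lem:sketch}}
We drop the subscript $r$. The matrix $\bar A_0$ is within $C\varepsilon$ of the simulator's optimal closed loop, so $\|\bar A_0^j\|\le\sqrt\kappa\beta^{3j}$. By \eqref{eq:W}, $W=I+B_0\Omega\Omega^\top B_0^\top+\beta^{-4}\bar A_0W\bar A_0^\top$. Hence, for every $r$,
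\begin{equation}\label{eq:Wfacts}
\|W^{-1/2}\|\le1,\qquad\|W^{-1/2}B_0\Omega\|\le1,\qquad\|W^{-1/2}\bar A_0W^{1/2}\|\le\beta^2,\qquad\|\tilde A\|,\|\tilde B\|\le\gamma .
\end{equation}

\emph{The bound on $\gamma$.} The matrices $D$ and $B_*-B_0$ have operator norm at most $C$. Their squared Frobenius norms are at most $C(M^2+n\varepsilon^2)\le Cr(1+nd/(Sr))$. Also
\[
\|DW^{1/2}\|\le\sum_{j\ge0}\beta^{-2j}\big(\|D\bar A_0^j\|+\|D\bar A_0^jB_0\Omega\|\big).
\]
Apply Lemma \ref{lem:gauss}(a) to this series, to $(B_*-B_0)\Omega$ and to $\Omega$. This gives the stated bounds on $\gamma$ and $\|\Omega\|$.

\emph{Property (R1).} The identity $\bar A^j=\bar A_0^j+\sum_{i<j}\bar A^{j-1-i}D\bar A_0^i$ and \eqref{eq:Wfacts} give $\|\tilde A^j\|\le2\gamma L^j$. Hence $\|\tilde A^j\tilde B\|\le2\gamma^2L^j$.

\emph{Splitting the gap.} Let $D'=(A_*-A_*^{\rm sim})+(B_*-B_*^{\rm sim})K_0$. Then $\|D'\|_F\le CM$ and $\|D-D'\|\le C\varepsilon$. Let $\Pi$ project onto the left singular vectors of $D'$ with singular values above $\varepsilon_1$. Its rank is $k\le CM^2$. Put
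\[
D_u=\Pi D,\qquad A_s=\bar A-D_u=\bar A_0+(I-\Pi)D.
\]
The matrix $A_s$ is within $\varepsilon_1+C\varepsilon\le2\varepsilon_1$ of the simulator's optimal closed loop, so $\|A_s^j\|\le\sqrt\kappa\beta^{3j}$. Expanding $A_s^j=\bar A_0^j+\sum_{i<j}A_s^{j-1-i}(I-\Pi)D\bar A_0^i$ gives
\begin{equation}\label{eq:As}
\|W^{-1/2}A_s^jW^{1/2}\|\le C\gamma\beta^{2j}.
\end{equation}

\emph{Replacing the inputs by the sketch.} The matrices $F_j=D_uA_s^jB_*$ do not depend on $\Omega$. They have rank at most $k$ and norm at most $C\beta^{3j}$. Fix an integer $j_0\ge1$, to be chosen in terms of $\kappa$. Let the columns of $V$ be an orthonormal basis for the span of the rows of $F_0,\ldots,F_{j_0-1}$. There are at most $kj_0\le r/16$ of them.

By Lemma \ref{lem:gauss}(b), $V^\top\Omega$ has a right inverse of norm at most $2$. Multiplying it on the right by $V^\top$ gives a matrix $Y$ with $\|Y\|\le2$ and $V^\top(\Omega Y-I)=0$. If the span is trivial, take $Y=0$. Thus $F_j(\Omega Y-I)=0$ for $j<j_0$. For $j\ge j_0$, use Lemma \ref{lem:gauss}(a) and $\|F_j\|_F\le\sqrt r\|F_j\|$ to obtain
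\begin{equation}\label{eq:tail}
\sum_{j\ge0}\beta^{-j-1}\|F_j(\Omega Y-I)\|\le C\beta^{2j_0},
\end{equation}
with $C$ independent of $j_0$. The five uses of Lemma \ref{lem:gauss} fail with total probability at most $5e^{-r/32}\le\delta$.

\emph{Property (R2).} Let $\|W^{-1/2}x_0\|=1$ and $\bar K=K(\theta_*)-K_0$. Starting from $\xi_0=0$ and $\zeta_0=x_0$, define
\[
\xi_{j+1}=(\bar A+B_*\bar K)\xi_j+D_u\zeta_j,\qquad
\zeta_{j+1}=A_s\zeta_j+B_*(\Omega Y-I)\bar K\xi_j,\qquad v_j=Y\bar K\xi_j .
\]
Then $x_j=\xi_j+\zeta_j$ satisfies $x_{j+1}=\bar Ax_j+B_*\Omega v_j$.

For a sequence, write $|\xi|=\sum_j\beta^{-j}\|\xi_j\|$. Since $\bar A+B_*\bar K$ is the optimal closed loop of the plant, $|\xi|\le C|D_u\zeta|$. From $\|D_uW^{1/2}\|\le\gamma$, \eqref{eq:As} and \eqref{eq:tail},
\[
|D_u\zeta|\le C\gamma^2+C\beta^{2j_0}|\xi|.
\]
Both inequalities also hold with the sums truncated at any finite horizon. Choose $j_0$ so that the product of the two gains is at most $1/2$. Then $|\xi|+|v|+|D_ux|\le C\gamma^2$. Finally, write $x_{j+1}=A_sx_j+D_ux_j+B_*\Omega v_j$ and use \eqref{eq:As} again:
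\[
|W^{-1/2}x|\le C\gamma\big(1+|D_ux|+\gamma|v|\big)\le C\gamma^4 .
\]
This proves (R2). \hfill$\square$

\subsection{Proof of Lemma \ref{lem:stage}}
Let $\Gamma=\beta^{-h/2}$. In this proof $C$ does not depend on $a_1,a_2,a_3$, which are chosen in that order. The singular value decomposition gives
\[
\|\phi_\nu(X)\|\le1/\nu,\qquad\|X\phi_\nu(X)\|,\ \|\phi_\nu(X)X\|\le1,\qquad\|X\phi_\nu(X)X-X\|\le\nu.
\]
Moreover, $\phi_\nu(X)$ is a block of the real part of $\big(\big[\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\big]-\mathrm i\nu I\big)^{-1}$. The resolvent identity therefore gives $\|\phi_\nu(X)-\phi_\nu(X')\|\le\|X-X'\|/\nu^2$.

\emph{Probing.} By superposition,
\[
\hat H_j=H_j+\sum_{s\ge1}G^{-s}H_{j+sp}Z^s+E_j .
\]
Here $E_j$ collects the effect of the initial state and the noise, and its $i$-th column has norm at most $2\Gamma(L^p/G)^i$. If $G\ge2L^p$, then $\|\hat H_j-H_j\|\le6\Gamma L^{2p}/G$. Given $a_1$ and $a_2$, take $a_3$ so large that this is at most $\nu/\sqrt q$. Writing $\mathcal C_s=\tilde A^s\mathcal C_0$ and $\mathcal B_s$ for the exact matrices, we get
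\[
\|\hat{\mathcal C}_s-\mathcal C_s\|\le\nu,\qquad\|\hat{\mathcal B}_s-\mathcal B_s\|\le\nu,\qquad
\|\tilde x_t\|\le RG^r(\Gamma L^p+1)\le RG^{r+1}\quad(t\le rp).
\]

\emph{The ideal controller.} From a state $x$ and without noise, the inputs that minimize $\sum_{j<s}\|v_j\|^2+\mu^{-2}\|\tilde x_s\|^2$ are $-\phi_\mu(\mathcal B_s)\tilde A^sx$. The first of them is $K_sx$, where $K_s=-[I_r\ 0]\phi_\mu(\mathcal B_s)\tilde A^s$. By the principle of optimality, applying $K_s,\ldots,K_1$ in turn produces exactly these inputs. For $s\le h$, the inputs and the intermediate states are thus at most $e^{Ch}\|x\|$ in norm.

For $s=h$, (R2) bounds the minimum by $\Gamma^2\|x\|^2$, so $\|\tilde x_h\|\le\mu\Gamma\|x\|=\beta^{h/2}\|x\|$. The transition matrices under the cyclic gains $K_h,\ldots,K_1$ therefore satisfy
\begin{equation}\label{eq:Phi}
\|\Phi_{t,s}\|\le e^{Ch}\beta^{(t-s)/2}.
\end{equation}

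\emph{The gain error.} Let $\hat A_s=\hat{\mathcal C}_s\phi_\nu(\hat{\mathcal C}_0)$. Then
\[
\hat A_s=\tilde A^s\hat{\mathcal C}_0\phi_\nu(\hat{\mathcal C}_0)+(\hat{\mathcal C}_s-\tilde A^s\hat{\mathcal C}_0)\phi_\nu(\hat{\mathcal C}_0),\qquad
\|\hat{\mathcal C}_s-\tilde A^s\hat{\mathcal C}_0\|\le e^{Ch}\nu.
\]
It follows that $\|\hat A_s\|\le e^{Ch}$ and $\|(\hat A_s-\tilde A^s)\hat{\mathcal C}_0\|\le e^{Ch}\nu$. The latter bound then also holds with $\mathcal C_0$ in place of $\hat{\mathcal C}_0$. Using the Lipschitz bound for $\phi_\mu$ and $\|\mathcal C_s\|\le e^{Cq}$, we obtain
\begin{equation}\label{eq:Kerr}
\|K_s\|,\ \|\hat K_s\|\le e^{Ch},\qquad\|(\hat K_s-K_s)\mathcal C_0\|\le e^{Cq}\nu .
\end{equation}
For $a_3$ large, no gain is replaced by zero. The error $\hat K_s-K_s$ need not be small in norm, but it is small on the states that the inputs can reach.

\emph{Holding.} Let $K_{(t)}$ be the ideal gain at time $t$, and let $\Delta_t$ be the estimated gain minus $K_{(t)}$. For $1\le t-s\le q$,
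\[
\Phi_{t,s+1}\tilde B=H_{t-s-1}+\sum_{i=s+1}^{t-1}H_{t-1-i}K_{(i)}\Phi_{i,s+1}\tilde B .
\]
This equals $\mathcal C_0$ times a matrix of norm at most $e^{Cq}$. Use \eqref{eq:Kerr} for these terms and \eqref{eq:Phi} for $t-s>q$. Then
\[
\sum_{s<t}\|\Delta_t\Phi_{t,s+1}\tilde B\|\le e^{Cq}\nu+e^{Ch}\beta^{q/2}\le\tfrac12,
\]
once $a_1$ and then $a_2$ are large enough. For $t\ge rp$,
\[
\tilde x_t=\Phi_{t,rp}\tilde x_{rp}+\sum_{s=rp}^{t-1}\Phi_{t,s+1}(\tilde B\Delta_s\tilde x_s+\tilde w_s).
\]
Multiplying by $\Delta_t$ and using induction gives $\|\Delta_t\tilde x_t\|\le e^{Ch}RG^{r+1}$. Substituting this back gives $\|\tilde x_t\|\le e^{Ch}RG^{r+1}\le RG^{r+2}$ for $a_3$ large. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:state}}
On $\mathcal E$ we have $\|\tilde w_t\|\le\bar w\le R$. By Lemmas \ref{lem:sketch} and \ref{lem:stage}, no stage beyond $r_*$ is started. The sketches are nested, so for $r\le r'$ we have $\Omega_r\Omega_r^\top\preceq(r'/r)\Omega_{r'}\Omega_{r'}^\top$ and $W_r\preceq(r'/r)W_{r'}$. For $r\le r_*$, this gives $\gamma_r\le\sqrt{r_*}\gamma_{r_*}$ and $\|\Omega_r\|,\|W_r^{1/2}\|\le C\sqrt{r_*m}$. For $r=2^{-i}r_*$ we have $h_r\le C(h_{r_*}+i)$. Summing over the stages,
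\begin{equation}\label{eq:budget}
\sum_{r\le r_*}rh_r\le Cf,\qquad\sum_{r\le r_*}\log(13\gamma_r^2)\le C\log(2r_*)\big(\log(2r_*)+h_{r_*}\big)\le Cf .
\end{equation}
This bounds the number of probing steps and the holding gains.

Consider any stage. By \eqref{eq:Wfacts}, if $\|\tilde x_t\|\le X$ for some $X\ge RG^{r+2}$, then $\|v_t\|\le GX$ and $\|\tilde x_{t+1}\|\le3\gamma_rGX$. Every state of the stage, including the one passed to the next stage, therefore has norm at most $9\gamma_r^2G^{r+4}R$. Changing from $W_r$ to $W_{2r}$ costs a factor of at most $\sqrt2$, so the next radius is at most $13\gamma_r^2G^{r+4}R$.

The first radius is $\bar w$. By \eqref{eq:budget}, all $\tilde x_t$ and $v_t$ have norm at most $\bar we^{Cf}$. In the original coordinates, $z_1,\ldots,z_\tau$ and $x_{\tau+1}$ have norm at most $d\sqrt\iota\,e^{Cf}$.

Both gains used after the warm-up come from estimates within $\varepsilon_0$ of $\theta_*$. Lemma \ref{lem:lqr} applies to their closed loops. The disturbance is at most $C\sqrt{d\iota}$ during exploration and $C\sqrt{n\iota}$ afterwards, which gives the remaining bounds. \hfill$\square$

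\subsection{Proof of Theorem \ref{thm:gap}}
Take $B_*=I$ and $A_*=\mathrm{diag}(A',0)$, where $A'\in\mathbb R^{k\times k}$ has independent $\mathcal N(0,16/k)$ entries. For (a), let $k=\min\{n,\lfloor M^2/144\rfloor\}$ and let the simulator be $(0,I)$. For (b), let $k=n$ and $\ts=\theta_*$. With probability at least $1-e^{-k/2}$ we have $\|A'\|\le12$. Then $\|A'\|_F^2\le144k$, and the feedback $u=-A_*x$ shows that $\|P(\theta_*)\|\le145$. So the instance is admissible.

Let $y_t$ be the first $k$ coordinates of $x_t$. Let $\mathcal S_t$ be the span of $y_1,\ldots,y_{t-1}$, together with $x_1^{\rm sim},\ldots,x_S^{\rm sim}$ in case (b). Put $\rho_t=\mathrm{dist}(y_t,\mathcal S_t)$. The likelihood of the history through $u_t$ depends only on the restriction of $A'$ to $\mathcal S_t$. Given this history, the restriction to $\mathcal S_t^\perp$ keeps its prior law and is independent of the restriction to $\mathcal S_t$. Hence $y_{t+1}$ is the sum of a $\mathcal N(0,16\rho_t^2I/k)$ vector and an independent vector.

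For $t\le k/4$, the subspace $\mathcal S_{t+1}$ is determined by the history and has codimension at least $k/2$. A noncentral chi-square variable stochastically dominates the central one, so
\[
\mathbb P(\rho_{t+1}<2\rho_t)\le\mathbb P(\chi^2_{\lceil k/2\rceil}<k/4)\le e^{-ck}.
\]
In the same way, $w_1$ gives $\rho_2\ge1$ with probability at least $1-e^{-ck}$. With probability at least $1-ke^{-ck}\ge1/2$, the instance is admissible and $c_{\max}\ge4^{\lfloor k/4\rfloor-2}$. Averaging over $A'$ yields a fixed instance. \hfill$\square$

\subsection{Additional Lemmas}
\begin{lemma}\label{lem:gauss}
Let $X$ be a $p\times r$ matrix with independent standard Gaussian entries.

(a) For fixed matrices with $\sum_j\|F_j\|<\infty$, with probability at least $1-e^{-r/2}$,
$\sum_j\|F_jX\|\le\sum_j(2\sqrt r\|F_j\|+\|F_j\|_F)$.

(b) If $p\le r$, each of the bounds $\|X\|\le\sqrt r+\sqrt p+t$ and $\sigma_p(X)\ge\sqrt r-\sqrt p-t$ holds with probability at least $1-e^{-t^2/2}$.
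\end{lemma}
\begin{proof}
By \cite[Proposition 10.1]{hmt}, $\mathbb E\|FX\|\le\sqrt r\|F\|+\|F\|_F$. The sum in (a) is Lipschitz in $X$ with constant $\sum_j\|F_j\|$, so Gaussian concentration gives (a). Part (b) is \cite[Theorem II.13]{ds}.
\end{proof}

\begin{lemma}\label{lem:self}
Suppose each $w_s\sim\mathcal N(0,I_n)$ is independent of the past, which includes $z_s$. Let $V_t=\lambda I+\sum_{s\le t}z_sz_s^\top$ with $\lambda>0$. With probability at least $1-\delta$, for all $t$,
\[
\Big\|V_t^{-1/2}\sum_{s\le t}z_sw_s^\top\Big\|^2\le8\log\big(5^n\det(V_t/\lambda)^{1/2}/\delta\big).
\]
\end{lemma}
\begin{proof}
Apply \cite[Theorem 1]{aps} to the noise $\langle a,w_s\rangle$ for each $a$ in a $1/2$-net of the unit sphere of size at most $5^n$.
\end{proof}

The last lemma is a form of the small-ball argument of \cite{smtjr}.

\begin{lemma}\label{lem:pe}
Consider steps $t\ge2$ with $u_t=K_tx_t+\eta_t$ and $\|K_t\|\le b$, where the selection of the step and $K_t$ are determined before $x_t$ is observed. Let $\sigma=1/(1+b)$ and $N\ge50\big(d\log(1+8\bar z/\sigma)+\log(1/\delta)\big)$. Outside an event of probability $\delta$, the following holds. If $N$ such steps occur and $\|z_t\|\le\bar z$ on the first $N$ of them, then $\sum z_tz_t^\top\succeq(N\sigma^2/32)I$, with the sum over those steps.
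\end{lemma}
\begin{proof}
Given the past, $z_t$ is Gaussian with covariance at least $\sigma^2I$. For a unit vector $a$, the event $|a^\top z_t|\ge\sigma/2$ thus has conditional probability at least $0.6$. By the Azuma--Hoeffding inequality, it occurs on at least $N/2$ of the steps, except with probability $e^{-N/50}$. Take a union bound over a $\sigma/(4\bar z)$-net of the unit sphere. Every unit vector then satisfies $|a^\top z_t|\ge\sigma/4$ on at least $N/2$ steps.
\end{proof}

\end{document}
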